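\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|_1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}
\title{Collaboratively Learning the Best Option,\\ Using Fewer Memory States than Options}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$-armed bandits in a group of $N$ individuals with $m$ memory states each, in the model of Su, Zubeldia and Lynch: when its clock ticks, an individual looks at the memory state of one random peer and then pulls an arm or stays idle. Their dynamics use $m=K+1$, which they call near optimal because an individual must tell $K$ arms apart. We ask whether any individual has to remember which arm is best. None does, and the memory needed depends on what the group is asked to do:
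\begin{itemize}
\item For every individual to \emph{learn} the best option, with failure probability $e^{-\Omega(N)}$ and absorption time $O(\log N)$, $(2+o(1))\sqrt K$ states are necessary and sufficient. If success with probability tending to one is enough and the rule may depend on $N$, the answer is $(1+o(1))\sqrt{2K}$. The saving is paid for with idle ticks: keeping their fraction below $\epsilon$ changes the constant $2$ to $\lfloor 1/\epsilon\rfloor+1$.
\item For the group's memory to \emph{identify} the best option, $\Theta(K^{1/3})$ states are necessary and sufficient.
\item For the group to be able to \emph{revise} its choice, meaning that a settled choice is linearly stable exactly when it is right, $K+1$ states are necessary and sufficient.
\end{itemize}
The upper bounds rest on an exact embedding of quadratic differential equations into the mean-field limit of the model, with two memory states per variable. The lower bounds for learning are of Tur\'an type.
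\end{abstract}

\section{Introduction}
A group can act on information that none of its members holds:
\begin{itemize}
\item Organizations: One person may know the supplier and another the product, so that the order is placed only when the two meet.
\item Molecular systems and swarms of simple robots: Internal states are scarce, but behavior is triggered by encounters, and there are many more pairs of states than states.
\end{itemize}
We study this effect for multi-armed bandits with finite memory. A single player with a finite, time-invariant memory cannot settle on the best arm with certainty \cite{CH70}. Su, Zubeldia and Lynch \cite{SZL18} showed that a group of $N$ such players can do so with probability $1-e^{-\Omega(N)}$. Each player stores a preferred arm or ``no preference'', tries the arm that a random peer prefers, and adopts it if it pays. They remark that these $K+1$ states are near optimal, on the ground that $K$ states are needed to distinguish the arms. The related dynamics of \cite{CKV17,SZL19,Li22,LA23} also keep the name of an arm in each player's memory.

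In this model, however, the arm to pull is chosen from two memory states, the individual's and the peer's. Arrange the arms in a $\sqrt K\times\sqrt K$ grid. Suppose that half of the group remembers the row of the best arm and the other half remembers its column. An individual who meets someone from the other half can pull the best arm, and otherwise it can stay idle, as the model allows. Everyone then pulls only the best arm, although nobody knows which arm that is.

The difficulty is to reach such a configuration. Improving the row and the column separately gets stuck at any entry that is largest in its row and its column. The mean-field limit has only $O(\sqrt K)$ dimensions, and it must locate the largest of $K$ unrelated numbers, however small the gap between the top two.

\paragraph{Contributions}
We determine the memory needed for three tasks.
\begin{itemize}
\item \emph{Learning.} Suppose every individual must eventually pull only the best arm, and must do so at more than a fraction $\eta$ of its ticks. Let $r$ be the least integer with $1-1/r>\eta$. For a rule that works for all $N$, fails with exponentially small probability and is absorbed in logarithmic time, the least number of states is $(1+o(1))\,r\sqrt K$ (Theorem \ref{thm:fast}). Without these requirements it is $(1+o(1))\sqrt{r(r-1)K}$ (Theorem \ref{thm:slow}).
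\item \emph{Identification.} With $O(K^{1/3})$ states the final memory states of the group determine the best arm, and this order is optimal (Theorem \ref{thm:id}). Between $K^{1/3}$ and $K^{1/2}$ states, a group can find the best option but cannot act on it.
\item \emph{Revision.} In the dynamics of \cite{SZL18}, a better arm can always invade a wrong consensus. This property requires exactly $K+1$ states (Theorem \ref{thm:rev}). So their memory size is optimal for dynamics of this kind, for an algebraic reason.
\end{itemize}
Our rules are engineered to settle how much memory is needed. Their constants depend very badly on $K$ and on the instance, and we do not propose them as models of natural behavior.

\section{Model and Algorithm}
\paragraph{Model}
We use the model of \cite{SZL18}, with clock rate $1$. There are $K\ge2$ arms with Bernoulli rewards. An \emph{instance} is a vector of means $p\in[0,1]^K$ with a unique largest entry. There is also a null arm $0$ with reward $0$, and pulling it means staying idle.

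Each of $N$ individuals has $m$ memory states and an independent Poisson clock. All start in a common state $0$. When the clock of an individual in state $u$ ticks, it observes the state $v$ of a uniformly random member of the group, possibly itself. It then pulls an arm $c\in\{0,\dots,K\}$ drawn from a distribution $\pi(\cdot\mid u,v)$. Its new state depends only on $u$, $c$ and the reward. A \emph{rule} consists of $\pi$ and this update. The update may be randomized in our lower bounds, and it is deterministic in our constructions. A rule never depends on the instance.

\paragraph{Learning dynamics: Algorithm}
The algorithm is built from a code, which says how an arm is split among individuals, and a program, which finds the best arm.

A \emph{code with $J$ castes} labels the arms by distinct triples $(i,j,l)\in[n]^3$ and gives three maps $\mathsf a_\rho,\mathsf b_\rho,\mathsf c_\rho$ on $[n]$ for each caste $\rho\in[J]$. In caste $\rho$, the triple $(i,j,l)$ has the \emph{head} $(\rho,\mathsf a_\rho(i),\mathsf b_\rho(j))$ and the \emph{tail} $(\rho,\mathsf c_\rho(l))$. The pair of them is its \emph{symbol}. Heads and tails are called \emph{tests}. Let $n_s$ and $n_t$ be the numbers of symbols and tests that arise from $[n]^3$. The $J$ symbols and $2J$ tests of the best arm are \emph{right}, and the others are \emph{wrong}. We write $p_{ijl}$ for the mean of arm $(i,j,l)$, and put $p_{ijl}=0$ for unused labels.

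A \emph{program} is a system of differential equations, in its own time $s$, of the form
\begin{equation}\label{eq:program}
\frac{dy_a}{ds}=\sum_{a',a''\in\calA}Q^a_{a'a''}\,y_{a'}y_{a''}+\sum_{l}\one_{\{a=V_l\}}\sum_{i,j,d}p_{ijl}\,y_{A_{id}}\,y_{G_{jd}},\qquad a\in\calA .
\end{equation}
The finite index set $\calA$ contains distinct indices $0$, $H$, $O_e$ for each test $e$, and $V_l,A_{id},\bar A_{id},G_{jd}$ for $i,j,l\in[n]$ and $d\in\{0,1,2\}$. The real coefficients satisfy $Q^0=0$ and $Q^{\bar A_{id}}=-Q^{A_{id}}$. At $s=0$ we have $y_0=R_0\ge1$, and all other coordinates vanish. Neither $Q$ nor $R_0$ depends on the instance.

The memory states are a \emph{blank} state, the symbols, and the \emph{workers} $(a,\sigma)$ with $a\in\calA$ and $\sigma=\pm1$. The workers $(0,+)$ and $(H,+)$ are called \emph{sentinels}. Algorithm \ref{alg} gives the dynamics. Its constants $\alpha,\gamma\in(0,1/2)$ are fixed in Appendix \ref{app:mf}, and $\omega\in(0,1)$ is any number with $\omega(n+\sum_a|Q^a_{a'a''}|)\le1/2$ for all $a',a''$.

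\begin{algorithm}[ht]
\caption{Collaborative Learning with a Split Memory}\label{alg}
\emph{Initialization}: the worker state $(0,+)$\;
At each tick, observe a random peer. Stay in the current state unless a line below applies\;
\lIf{blank}{copy the peer's state}
\lIf{a symbol, and the peer is a sentinel or a different symbol of the same caste}{become blank}
\lIf{a worker, and the peer is a symbol}{copy it with probability $\gamma$}
\If{a worker $(a',\sigma')$, and the peer is a worker $(a'',\sigma'')$}{
Choose \emph{cancel} with probability $1/2$, \emph{fire} with probability $\alpha$, and otherwise neither\;
\lIf{cancel, and $(a'',\sigma'')=(a',-\sigma')$}{become blank}
\If{fire}{
Do exactly one of the following\;
(a) for each $a$, with probability $\omega|Q^a_{a'a''}|$, become $(a,\ \sigma'\sigma''\operatorname{sign}Q^a_{a'a''})$\;
(b) if $(a',a'',\sigma'')$ is $(A_{id},G_{jd},+)$ or $(\bar A_{id},G_{jd},-)$, then for each $l$ such that $(i,j,l)$ is an arm, with probability $\omega$, pull that arm, and become $(V_l,\sigma')$ on reward $1$ and blank on reward $0$\;
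(c) if $\sigma'=\sigma''=+$ and $(a',a'')=(O_e,O_{e'})$ for a head $e$ and a tail $e'$ of one caste, then with probability $1/2$ become the symbol $(e,e')$\;
(d) with the remaining probability, become blank\;
}}
\end{algorithm}

\begin{remark}\label{rmk:compile}
As written, the new state depends on the peer's state, which the model forbids. This is repaired by using arms as messages. Call an arm \emph{reserved} for a state $u$ if $u$ may pull it in step (b), or in an instruction ``pull this arm and stay'' that we add later. Suppose each state has at most $K-m$ reserved arms. For each $u$, assign distinct unreserved arms to the $m$ states. An individual moves from $u$ to $u'$ by pulling the arm assigned to $u'$ and ignoring the reward, and it stays by pulling the null arm. This is a rule of the model, and it has the same memory process.
\end{remark}

\paragraph{System state}
Let $X^N_u(t)$ be the number of individuals in state $u$ at time $t$. Let $P(u'\mid u,v)$ be the probability that an individual in state $u$ who observes $v$ ends the tick in state $u'$. It is an affine function of $p$, and whether it vanishes is the same for all $p\in(0,1)^K$. The process $X^N$ is a Markov chain, and its mean-field equation is
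\begin{equation}\label{eq:mf}
\dot x_{u'}=\sum_{u,v}x_ux_vP(u'\mid u,v)-x_{u'} .
\end{equation}
\begin{fact}[{\cite{Ku70}; \cite[Section 4]{DN08}}]\label{fact:mf}
Fix $P$ and $T,\epsilon>0$. There are $c,C>0$ such that, for every $N$ and every initial configuration, the solution of \eqref{eq:mf} with $x(0)=X^N(0)/N$ satisfies
$\prob{\sup_{t\le T}\norm{X^N(t)/N-x(t)}>\epsilon}\le Ce^{-cN}$.
\end{fact}
A set $S$ of states is \emph{silent} if $P(u\mid u,v)=1$ for all $u,v\in S$. A configuration is absorbing exactly when its support is silent.

\section{Main Results}
\subsection{Learnability}
The \emph{activity} of an individual is the lower limit of the fraction of its ticks at which it pulls the best arm. For $\eta\in[0,1)$, let
\[
E^N_\eta=\{\text{every individual has activity above $\eta$ and pulls suboptimal arms finitely often}\}.
\]
Here the null arm does not count as suboptimal. The event $E^N_0$ is the learning goal of \cite{SZL18}, read so that an individual who stops pulling has not learned. Throughout,
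\[
r=\lfloor 1/(1-\eta)\rfloor+1,\qquad\text{so that}\qquad 1-\tfrac1{r-1}\le\eta<1-\tfrac1r .
\]
A single rule, used for all $N$, is \emph{fast} if for every instance there are $c,C>0$ such that $\prob{E^N_\eta}\ge1-Ce^{-cN}$, and $X^N$ is absorbed by time $C\log N$ with probability tending to $1$. These requirements are modeled on the two guarantees of \cite{SZL18}.

\begin{theorem}\label{thm:fast}
Every fast rule satisfies $K\le m+m^2/r^2$. Conversely, there is a fast rule with $m=(1+o(1))\,r\sqrt K$ states as $K\to\infty$, uniformly in $r\le K^{1/6}$.
\end{theorem}

\begin{theorem}\label{thm:slow}
Suppose there are $m$-state rules, one for each $N$, such that $\prob{E^N_\eta}\to1$ on every instance. Then $K\le m+\frac{m(m-1)}{r(r-1)}$. Conversely, for fixed $\eta$ such rules exist with $m=(1+o(1))\sqrt{r(r-1)K}$ as $K\to\infty$.
\end{theorem}

In each theorem the two bounds match asymptotically. For $\eta=0$ they give $2\sqrt K$ and $\sqrt{2K}$. Some idling is necessary for any saving. An individual may observe its own state, so if it never idles, that state alone must name the best arm, and $m\ge K$. But very little idling is enough: by Theorem \ref{thm:fast}, an idle fraction $O(K^{-1/6})$ already brings the memory down to $O(K^{2/3})$.

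All of our upper bounds come from the following statement.

\begin{proposition}\label{prop:core}
For every code and every $\epsilon>0$, Algorithm \ref{alg} can be set up with $n_s+O(n+n_t)$ states, where the implied constant is absolute, so that the following holds. For every instance there are $c,C>0$ such that, for all $N$ and $t$, with probability at least $1-Ce^{-cN}-CNe^{-ct}$, every individual holds a right symbol at time $t$ and each right symbol has frequency within $\epsilon$ of $1/J$. Such a configuration is absorbing.
\end{proposition}

\begin{proof}[\textbf{Proof Sketch of Proposition \ref{prop:core}}]
For a solution $y$ of \eqref{eq:program}, define a probability vector on the workers by $\hat y_{a,\sigma}=\max(\sigma y_a,0)/\norm{y}$. Let $\vartheta_0=1/(2J+4)$. We first need a small program that reports the right tests and then withdraws the sentinels.

\begin{lemma}\label{lem:program}
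For every code there is an index set $\calA$ of size $O(n+n_t)$ with the following property. For all $\delta\in(0,1/2)$ and $D>0$ there is a program on $\calA$ whose solution exists for all $s\ge0$, and for every instance there is $s_1$ such that:
\begin{enumerate}
\item[(i)] The sentinel share $\hat y_{0,+}+\hat y_{H,+}$ is at least $\vartheta_0/2$ for $s\le s_1+D$, and tends to $0$ as $s\to\infty$.
\item[(ii)] For $s\ge s_1$ we have $\sum_e\big|\hat y_{O_e,+}-\vartheta(s)\one_{\{e\text{ right}\}}\big|\le4\delta$ for some $\vartheta(s)\in[\vartheta_0,1]$.
\end{enumerate}
\end{lemma}

The program sweeps periodically through the arms, gives arm $(i,j,l)$ a weight of about $e^{sp_{ijl}}$, and accepts a test once it carries almost all of the weight. No lower bound on the gap is available, so the program may run arbitrarily long, and the group must follow it without accumulating error. Let $x(t)$ solve \eqref{eq:mf} for Algorithm \ref{alg}, and let $w$ be the total mass of the workers.

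\begin{lemma}\label{lem:track}
Let $\delta\in(0,1/2)$ and $\alpha=\delta^2/(32|\calA|)$. For every program whose solution exists for all $s\ge0$, there is a clock $s(t)$ with $s(0)=0$ such that, for all $t\ge0$,
\[
\sum_{a,\sigma}\Big|\frac{x_{a,\sigma}(t)}{w(t)}-\hat y_{a,\sigma}(s(t))\Big|\le2\delta,\qquad
\sum_a x_{a,+}x_{a,-}\le\delta,\qquad
\frac{\alpha\omega\, w}{2\norm{y(s(t))}}\le\dot s\le1 .
\]
\end{lemma}

The reason is that the differences $x_{a,+}-x_{a,-}$ are \emph{exactly} proportional to $y(s(t))$. Copying and cancelling change only the common factor, and they keep the differences large compared with $w$. While sentinels are common, symbols are erased soon after they are produced. Once the sentinels leave, the right symbols take over. Let $x^*$ be the uniform distribution on the right symbols.

\begin{lemma}\label{lem:approach}
With the parameters in \eqref{eq:par}, for every instance there is $T_0$ with $\norm{x(T_0)-x^*}\le8J\epsilon_1$.
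\end{lemma}

Fact \ref{fact:mf} transfers this to the finite group, and a potential function then gives absorption. The full proofs are in Appendices \ref{app:program} and \ref{app:mf}.
\end{proof}

\begin{proof}[\textbf{Proof Sketch of Theorems \ref{thm:fast} and \ref{thm:slow}}]
For the upper bound in Theorem \ref{thm:fast} we use $r$ castes with about $\sqrt K$ symbols each, such that the symbols in any two castes determine the arm. For Theorem \ref{thm:slow} the group first stores the best arm in a much smaller code, and then rewrites it as a block of a design. See Appendix \ref{app:upper}.

For the lower bounds, activity above $\eta$ forces almost every arm to own all pairs in some set of $r$ states, and no pair has two owners. This gives Theorem \ref{thm:slow}. A fast rule must also cope with a few individuals who sleep through the whole process, because this event has only polynomially small probability. Hence the final support can be taken to be a \emph{maximal} silent set, and a Tur\'an-type count gives the stronger bound. See Appendix \ref{app:lower}.
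\end{proof}

\subsection{Identification}
\begin{theorem}\label{thm:id}
Suppose that, for some rule and some $N$, the best arm can be guessed from the history of all memory states with probability above $1/2$ on every instance. Then $m^2(m-1)\ge K-1$. Conversely, for all large $K$ there is a single rule with $O(K^{1/3})$ states that, on every instance, is absorbed in a configuration determining the best arm with probability $1-e^{-\Omega(N)}$. The absorption time is $O(\log N)$ with probability tending to $1$.
\end{theorem}
\begin{proof}
The law of the memory process depends on $p$ only through the $m^2(m-1)$ affine functions $P(u'\mid u,v)$ with $u'\ne u$. If $m^2(m-1)\le K-2$, they are all unchanged along some direction $\beta\in\mathbb R^K$ whose entries are not all equal. Choose $k$ with $\beta_k$ maximal and $j$ with $\beta_j<\beta_k$. Let $p_j=\frac12+2\epsilon^2$ and $p_k=\frac12+\epsilon^2$, and let all other means be $\frac12$. For small $\epsilon$, the instances $p$ and $p+\epsilon\beta$ have best arms $j$ and $k$ but the same memory process. So no guess succeeds with probability above $1/2$ on both.

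For the converse, let $n=\lceil K^{1/3}\rceil$ and $J=3$. In caste $\rho$, let the $\rho$-th map be the identity and the other two be constant. Then $n_s,n_t=O(n)$, and the three right symbols spell the label of the best arm. Apply Proposition \ref{prop:core}. Remark \ref{rmk:compile} applies because each state has at most $n^2$ reserved arms.
\end{proof}

\subsection{Revisability}
Let $x$ be a probability vector with silent support $S$. Linearizing \eqref{eq:mf} at $x$, the masses outside $S$ evolve by the \emph{invasion matrix}
\[
M_{uv}=\sum_{u'\in S}x_{u'}\big(P(u\mid v,u')+P(u\mid u',v)\big)-\one_{\{u=v\}},\qquad u,v\notin S .
\]
Let $\Lambda(x,p)$ be the largest real part of an eigenvalue of $M$, or $-\infty$ if $M$ is empty. Call a rule \emph{revisable} if its initial configuration is not absorbing and every arm $k$ has such a vector $x^k$ with the following property: for all instances $p\in(0,1)^K$, we have $\Lambda(x^k,p)<0$ if and only if $k$ is the best arm.

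\begin{theorem}\label{thm:rev}
The least number of states of a revisable rule is $K+1$.
\end{theorem}
\begin{proof}
Fix $k$, and let $S$ be the support of $x^k$. Then $\det M$ is a polynomial in $p$ of degree at most $m-|S|$, and it is nonzero when $k$ is best. Let $j\ne k$. Where $p_j=p_k$ exceeds all other means, $\Lambda=0$ by continuity. The off-diagonal entries of $M$ are nonnegative, so $\Lambda$ is an eigenvalue by the Perron--Frobenius theorem. Thus $\det M$ vanishes on an open piece of the hyperplane $p_j=p_k$, and is divisible by $p_j-p_k$. This holds for all $j\neq k$, so $m-|S|\ge K-1$.

If $m\le K$, it follows that $m=K$ and that each $x^k$ is a point mass. These point masses are distinct, because the functions $\Lambda(x^k,\cdot)$ differ. So every single state is silent, including the initial one, which is a contradiction.

In the dynamics of \cite{SZL18}, let $x^k$ be the point mass on ``prefer $k$''. Then $M$ is triangular. Its diagonal consists of the numbers $p_j-p_k$ for $j\ne k$ and a negative entry for ``no preference''. So these dynamics are revisable.
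\end{proof}

\section{Concluding Remarks}
Identifying the best option, acting on it, and being able to revise it require memory of order $K^{1/3}$, $K^{1/2}$ and $K$. We compare this with the closest earlier work.
\begin{itemize}
\item \emph{Social learning of the best arm.} The model and the learning goal are those of \cite{SZL18}. Celis, Krafft and Vishnoi \cite{CKV17} studied a synchronous variant, \cite{SZL19,Li22} treat graphs, and Lazarsfeld and Alistarh \cite{LA23} bound the regret and the consensus time of memoryless gossip protocols. All of these use at least $K$ states. The dynamics of \cite{SZL18} are far simpler than ours, and they end with activity $1$.
\item \emph{Computing in the mean-field limit.} Writing a real variable as the difference of two species that cancel each other is standard in chemical computing \cite{OK11,FLBP17}. Huang and Huls \cite{HH22} translate bounded polynomial differential equations into population protocols. Their protocols update both partners, and their translation passes through a product construction. Lemma \ref{lem:track} updates only the observer, allows unbounded solutions, and uses two states per variable. The linear count is what keeps the search smaller than the code.
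\item \emph{Other borrowed ideas.} Conflicting symbols are removed by the undecided-state dynamics of \cite{AAE08,PVV09}. The observation that all reachable states appear in constant time, used in Lemma \ref{lem:max}, is due to Doty \cite{Do14}.
\end{itemize}
We leave two questions open. Our rules for Theorem \ref{thm:slow} use the value of $N$, and we do not know whether a single rule attains $\sqrt{2K}$. We also do not know whether $O(\sqrt K)$ states suffice when the group size and the time must be polynomial in $K$ and the inverse gap.

\appendix
\section{The Program: Proof of Lemma \ref{lem:program}}\label{app:program}
Let $(i^*,j^*,l^*)$ be the best arm, and let $p^*>0$ be its mean.

\subsection{Sweeping through the arms}
For an integer $\nu\ge2$, let $F_\nu(s)=\big(\frac{\sin\pi s}{\nu\sin(\pi s/\nu)}\big)^2$ be the Fej\'er kernel. It is a trigonometric polynomial of period $\nu$ and degree $\nu-1$, with a double zero at each integer not divisible by $\nu$. Writing $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$, we have
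\[
\sum_{i=0}^{\nu-1}F_\nu(s-i)=1,\qquad F_\nu(s)\ge\frac{4\langle s\rangle^2}{\nu^2},\qquad F_\nu(s)\ge\Big(\frac{\sin\pi s}{\pi s}\Big)^2\ge1-\frac{\pi^2s^2}3 .
\]
For $i,j,l\in[n]$ define
\[
f_i(s)=F_{n+1}(s-i)^2,\qquad g_j(s)=F_{n+2}(s-j)^2,\qquad \varphi_l=\sum_{i,j}p_{ijl}f_ig_j,\qquad E_l(s)=e^{s\varphi_l(s)}.
\]
Then $\sum_if_i\le1-F_{n+1}$ and $\sum_jg_j\le1$, and $\varphi_l$ has period $L=(n+1)(n+2)$. Let $s^*\in[L-1]$ be the integer congruent to $i^*$ modulo $n+1$ and to $j^*$ modulo $n+2$. Both $f_{i^*}(s^*+\tau)$ and $g_{j^*}(s^*+\tau)$ are at least $1-7\tau^2$. Therefore
\begin{equation}\label{eq:phi}
0\le\varphi_l(s)\le p^*\Big(1-\frac{4\langle s\rangle^2}{(n+1)^2}\Big),\qquad \varphi_{l^*}(s^*+\tau)\ge p^*(1-14\tau^2).
\end{equation}
At an integer $s$, the value $\varphi_l(s)$ is $0$ or the mean of a single arm. So $\varphi_l(s)=p^*$ only if $l=l^*$ and $s\in s^*+L\mathbb Z$.

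For a head $e=(\rho,\mathsf a,\mathsf b)$ and a tail $e'=(\rho,\mathsf c)$, let
\[
\chi_{e,l}=\frac12\sum_{i:\,\mathsf a_\rho(i)=\mathsf a}f_i+\frac12\sum_{j:\,\mathsf b_\rho(j)=\mathsf b}g_j,\qquad \chi_{e',l}=\one_{\{\mathsf c_\rho(l)=\mathsf c\}} .
\]
These functions take values in $[0,1]$. If a test $e$ is right, then $\chi_{e,l^*}(s^*)=1$. If it is wrong, then $\chi_{e,l^*}(s^*+\tau)\le\frac12+\frac72\tau^2\le\frac34$ for $|\tau|\le\frac14$. Put $C_1=2n(n+1)Le^L$ and $\kappa=1/(4C_1e^L)$, and define the score
\[
I_e(s)=-2+\int_0^s\sum_lE_l\,(\chi_{e,l}-1+\kappa).
\]

\begin{lemma}\label{lem:score}
If $e$ is wrong, then $I_e(s)\le-1$ for all $s\ge0$. If $e$ is right, then $I_e(s)\to\infty$.
\end{lemma}
\begin{proof}
For integers $k\ge0$, let $b_k=\int_{-1/4}^{1/4}\exp\big(kLp^*(1-14\tau^2)\big)d\tau$. Then $b_0=\frac12$ and $b_{k+1}\le e^Lb_k$. On the period $[kL,(k+1)L]$ we have $e^{kL\varphi_l}\le E_l\le e^Le^{kL\varphi_l}$. By \eqref{eq:phi} and the substitution $\tau=2(n+1)\tau'$,
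\[
\int_{kL}^{(k+1)L}\sum_lE_l\le nLe^L\int_{-1/2}^{1/2}\exp\Big(kLp^*\Big(1-\frac{4\tau^2}{(n+1)^2}\Big)\Big)d\tau\le C_1b_k .
\]
If $e$ is wrong, the integral of $E_{l^*}(1-\chi_{e,l^*})$ over this period is at least $b_k/4$. Hence, for $s$ in this period,
\[
I_e(s)+2\le\kappa C_1\sum_{k'\le k}b_{k'}-\frac14\sum_{k'<k}b_{k'}\le\kappa C_1b_0\le1 .
\]

Now let $e$ be right. Choose a periodic open neighborhood $\mathcal U$ of $s^*+L\mathbb Z$ on which $\chi_{e,l^*}\ge1-\kappa/2$. By compactness there is $\theta\in(0,p^*/2)$ such that $\varphi_l(s)\le p^*-2\theta$ unless $l=l^*$ and $s\in\mathcal U$. Thus
\[
I_e'(s)\ge\tfrac\kappa2E_{l^*}(s)\one_{\{s\in\mathcal U\}}-ne^{(p^*-2\theta)s}.
\]
On a smaller periodic neighborhood we have $E_{l^*}(s)\ge e^{(p^*-\theta)s}$. Integrating gives $I_e\to\infty$.
\end{proof}

\subsection{Reporting the result}
Define
\[
Z_e=\frac\delta{n_t}\exp\int_0^sI_e,\qquad Y_e=1-\exp\Big(-\int_0^sZ_e\Big).
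\]
Each $Y_e$ is strictly increasing. By Lemma \ref{lem:score}, $Y_e\to1$ for right tests, and $Y_e\le\delta/n_t$ at all times for wrong tests. So $\Sigma=\sum_eY_e-2J+\delta$ increases from a value below $-\delta$ to a limit in $[\delta,2\delta]$. Let $s_1$ be the time at which $\Sigma=-\delta$. Then
\begin{equation}\label{eq:Y}
\sum_e\big|Y_e-\one_{\{e\text{ right}\}}\big|\le4\delta\qquad\text{for }s\ge s_1 .
\end{equation}
Let $Z_\circ=\zeta\exp\int_0^s\Sigma$, where $\zeta=\frac12(\delta^{-1}+e^D)^{-1}$. We have $Z_\circ\le\zeta e^{-\delta s}$ before $s_1$ and $Z_\circ\le\zeta e^{s-s_1}$ after it. Hence $\int_0^{s_1+D}Z_\circ\le\frac12$. Also $Z_\circ\to\infty$.

With constants $\Gamma>0$ and $R_0\ge1$ chosen below, set
\[
R=R_0e^{\Gamma(e^s-1)},\qquad O_e=RY_e,\qquad H=R\exp\Big(-\int_0^sZ_\circ\Big).
\]
Then $H\ge R/2$ for $s\le s_1+D$, and $H/R\to0$.

\subsection{Writing the equations}
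Define
\[
V_l=(s\varphi_l)',\qquad A_{id}=\tbinom2d(sf_i)^{(d)},\qquad \bar A_{id}=-A_{id},\qquad G_{jd}=g_j^{(2-d)} .
\]
All of these vanish at $s=0$, because $f_i$ and $g_j$ have zeros of order four there. Let $\mathcal V$ be spanned by $e^s$ and the functions $\psi(s)$ and $s\psi(s)$, where $\psi$ is a trigonometric polynomial of period $n+1$ or $n+2$ and degree at most $2n+2$. This space has dimension $O(n)$, is closed under differentiation, and contains all $A_{id}$, $G_{jd}$ and $\chi_{e,l}$.

The variables are a fixed basis of $\mathcal V$ together with
\[
A_{id},\ \bar A_{id},\ G_{jd},\ V_l,\ E_l,\ I_e,\ Z_e,\ Y_e,\ Z_\circ,\ R,\ O_e,\ H .
\]
There are $O(n+n_t)$ of them. The derivatives of the basis functions and of $A_{id},\bar A_{id},G_{jd}$ are written as linear combinations of the basis. The remaining variables satisfy
\begin{align*}
V_l'&=\sum_{i,j,d}p_{ijl}A_{id}G_{jd}, & E_l'&=V_lE_l, & I_e'&=\sum_lE_l(\chi_{e,l}-1+\kappa),\\
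Z_e'&=I_eZ_e, & Y_e'&=(1-Y_e)Z_e, & Z_\circ'&=\Big(\sum_eY_e-2J+\delta\Big)Z_\circ,\\
R'&=\Gamma e^sR, & O_e'&=\Gamma e^sO_e+(R-O_e)Z_e, & H'&=(\Gamma e^s-Z_\circ)H .
\end{align*}
Every right-hand side has degree at most two in the variables. Only the first one involves $p$, and no initial value does.

For each variable $a$, let $y_a=a(s)-a(0)$, and add the coordinate $y_0\equiv R_0$. Rewrite the equations in $y$, and make them homogeneous by inserting factors $y_0/R_0$. Since $A_{id}$ and $G_{jd}$ start at $0$, the terms involving $p$ are unchanged. The result has the form \eqref{eq:program}.

Call a variable \emph{internal} if it is not $R$, $H$ or some $O_e$. On every instance we have $|V_l|=O_n(1+s)$, $E_l\le e^s$, $|I_e|\le2+ne^s$, $Z_e\le\exp(2s+ne^s)$, $Y_e\le1$ and $Z_\circ\le e^s$. So the sum of $|y_a|$ over the internal variables is at most $C\exp(Ce^s)$, where $C\ge1$ does not depend on the instance, $\Gamma$ or $R_0$. Take $\Gamma=C$ and $R_0=Ce^C$. This sum is then at most $R$. Also $y_0+y_R=R$, $|y_H|\le R$ and $\sum_eO_e\le(2J+1)R$. Hence
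\[
R\le\norm y\le(2J+4)R .
\]
The sentinel share equals $\max(H,R_0)/\norm y$, which gives (i). With $\vartheta=R/\norm y$, inequality \eqref{eq:Y} gives (ii). \qed

\section{Proof of Proposition \ref{prop:core}}\label{app:mf}
We choose the parameters in the following order:
\begin{equation}\label{eq:par}
\begin{gathered}
\gamma=\frac{\vartheta_0}{18},\qquad \epsilon_0=\min\Big\{\epsilon,\frac\gamma{16J}\Big\},\qquad \epsilon_1=\frac{\gamma\epsilon_0}{2048J^2},\\
\delta=\frac{\gamma^2\epsilon_1}8,\qquad \alpha=\frac{\delta^2}{32|\calA|},\qquad D=\frac{16}{\alpha\vartheta_0^2\epsilon_1}.
\end{gathered}
\end{equation}
We then take the program of Lemma \ref{lem:program} for $\delta$ and $D$, and choose $\omega$ last. This is not circular, because $\calA$ depends only on the code. There are $n_s+2|\calA|+1$ states.

Let $w,b,z,h$ be the masses of workers, blanks, symbols and sentinels in the solution of \eqref{eq:mf}. Then $w+b+z=1$, $w(0)=1$, and $w(t)\ge e^{-t}>0$.

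\subsection{Proof of Lemma \ref{lem:track}}
Let $\lambda_w=b-\gamma z-\alpha w$. By Algorithm \ref{alg},
\begin{equation}\label{eq:worker}
\dot x_{a,\sigma}=\lambda_wx_{a,\sigma}-\tfrac12x_{a,+}x_{a,-}+\alpha\iota_{a,\sigma},
\end{equation}
where $\alpha\iota_{a,\sigma}\ge0$ is the inflow from steps (a) and (b), and $\sum_{a,\sigma}\iota_{a,\sigma}\le w^2$. Let $\xi_a=x_{a,+}-x_{a,-}$. The cancellation term drops out of $\dot\xi_a$, and
\[
\dot\xi_a=\lambda_w\xi_a+\alpha\omega\sum_{a',a''}Q^a_{a'a''}\xi_{a'}\xi_{a''}+\alpha\omega\sum_l\one_{\{a=V_l\}}\sum_{i,j,d}p_{ijl}\big(\xi_{A_{id}}x_{G_{jd},+}+\xi_{\bar A_{id}}x_{G_{jd},-}\big).
\]
Since $Q^{\bar A_{id}}=-Q^{A_{id}}$, the sum $\xi_{A_{id}}+\xi_{\bar A_{id}}$ solves a homogeneous linear equation. It starts at $0$, so it stays at $0$. The last bracket is therefore $\xi_{A_{id}}\xi_{G_{jd}}$. Thus $\dot\xi=\lambda_w\xi+\alpha\omega B(\xi)$, where $B$ is the right-hand side of \eqref{eq:program}.

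Let $\varrho(t)=R_0^{-1}\exp\int_0^t\lambda_w$ and $s(t)=\alpha\omega\int_0^t\varrho$. As $B$ is homogeneous of degree two, $\varrho(t)y(s(t))$ solves the same equation as $\xi$, with the same initial value. By uniqueness,
\begin{equation}\label{eq:exact}
\xi(t)=\varrho(t)\,y(s(t)).
\end{equation}

Next let $\Theta=\norm\xi/w$. This function is locally Lipschitz, and $\Theta(0)=1$. We have
\begin{equation}\label{eq:min}
\sum_a\min(x_{a,+},x_{a,-})=w(1-\Theta)/2 .
\end{equation}
By Cauchy--Schwarz, $\sum_ax_{a,+}x_{a,-}\ge w^2(1-\Theta)^2/(4|\calA|)$. By \eqref{eq:worker}, for almost every $t$,
\[
\tfrac{d}{dt}\norm\xi\ge\lambda_w\norm\xi-\alpha w^2,\qquad \dot w\le\lambda_ww-\sum_ax_{a,+}x_{a,-}+\alpha w^2 .
\]
Hence
\[
\dot\Theta\ge w\Big(\frac{\Theta(1-\Theta)^2}{4|\calA|}-2\alpha\Big).
\]
The right-hand side is positive when $\frac12\le\Theta\le1-\delta$. So $\Theta\ge1-\delta$ at all times.

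By \eqref{eq:exact}, $x_{a,\sigma}=w\Theta\,\hat y_{a,\sigma}(s(t))+\min(x_{a,+},x_{a,-})$. Together with \eqref{eq:min}, this gives the first two claims. The third follows from $\dot s=\alpha\omega\varrho=\alpha\omega\Theta w/\norm y$ and $\norm y\ge1$. \qed

\subsection{Proof of Lemma \ref{lem:approach}}
Let $\lambda_z=b+\gamma w-h$. A symbol $u=(e,e')$ satisfies
\begin{equation}\label{eq:symbol}
\dot x_u=\lambda_zx_u-x_u\sum_{v}x_v+\Pi_u,\qquad \Pi_u=\tfrac\alpha2x_{O_e,+}x_{O_{e'},+},
\end{equation}
where the sum is over the other symbols of its caste. We call the middle term the loss to conflicts.

\paragraph{Step 1: symbols stay rare while sentinels are common.}
Suppose $s(t)\le s_1+D$. Lemmas \ref{lem:program} and \ref{lem:track} give $h\ge(\vartheta_0/2-2\delta)w\ge6\gamma w$. In the region $\{z\le\gamma/4,\ b\le\gamma\}$ we then have $w\ge\frac12$ and $\lambda_z\le-\gamma$, and
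\[
\dot z\le-\gamma z+\alpha,\qquad \dot b\le-b(1-b)+z+\delta+\alpha .
\]
Since $\alpha\le\delta\le\gamma^2/8$, the first bound is negative at $z=\gamma/4$ and the second is negative at $b=\gamma$. So the solution stays in this region as long as $s(t)\le s_1+D$. By the lower bound on $\dot s$, the clock reaches $s_1$ and $s_1+D$ at finite times $t_1$ and $t_2$. Since $\dot s\le1$, we have $t_2-t_1\ge D$.

\paragraph{Step 2: the symbols become right and balanced.}
Let $z_\rho^+$ and $z_\rho^-$ be the masses of the right symbol and of the wrong symbols in caste $\rho$. Let $\Pi_\rho^+$ and $\Pi_\rho^-$ be the corresponding sums of $\Pi_u$, and let $\Pi=\sum_u\Pi_u$. Put
\[
\Psi_\rho=z_\rho^+-z_\rho^--(1/J-\epsilon_1)z .
\]
In \eqref{eq:symbol}, $z^+_\rho$ loses $z_\rho^+z_\rho^-$ to conflicts, and $z_\rho^-$ loses at least as much. Hence
\[
\dot\Psi_\rho\ge\lambda_z\Psi_\rho+\big[\Pi_\rho^+-\Pi_\rho^--(1/J-\epsilon_1)\Pi\big].
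\]
For $t\ge t_1$, the vector $(x_{O_e,+}/w)_e$ is within $\ell_1$ distance $6\delta$ of $(\vartheta\one_{\{e\text{ right}\}})_e$. These vectors have norms at most $1$ and $2$. So $(\Pi_u)_u$ is within $9\delta\alpha w^2$ of $(\frac\alpha2\vartheta^2w^2\one_{\{u\text{ right}\}})_u$. The bracket is linear in $(\Pi_u)_u$, with coefficients of size at most $2$. It is therefore at least
\[
\alpha w^2\big(\tfrac12\vartheta_0^2\epsilon_1-18\delta\big)\ge\tfrac14\alpha w^2\vartheta_0^2\epsilon_1>0 .
\]
On $[t_1,t_2]$ we have $\lambda_z<0$ and $w\ge\frac12$, so $\dot\Psi_\rho\ge1/D$ whenever $\Psi_\rho\le0$. Since $\Psi_\rho(t_1)\ge-1$, it is nonnegative at some time in $[t_1,t_2]$. It then stays nonnegative, because $\dot\Psi_\rho\ge\lambda_z\Psi_\rho$. Using this for each $\rho$, and also summing over $\rho$, we obtain
\begin{equation}\label{eq:bal}
z_\rho^+\ge(1/J-\epsilon_1)z,\qquad \sum_\rho z_\rho^-\le J\epsilon_1z/2\qquad\text{for }t\ge t_2 .
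\end{equation}
Every conflict involves a wrong symbol, so from $t_2$ on the total loss to conflicts is at most $J\epsilon_1z^2$.

\paragraph{Step 3: the workers disappear.}
A blank is created only when a non-blank observes a non-blank. So $\dot b\le(1-b)(1-2b)$, and $b\le\frac12$ at all times.

We claim that $w\to0$. If $s(t)$ is bounded, then $\int_0^\infty w<\infty$ by Lemma \ref{lem:track}, and the claim follows because $w$ is Lipschitz. Otherwise, Lemmas \ref{lem:program} and \ref{lem:track} give $h\le3\delta w$ for large $t$. We have $z>0$ after $t_1$, and $\dot w\le(b-\gamma z)w$ by \eqref{eq:worker}. So for large $t$,
\[
\frac d{dt}\log\frac zw\ge(\gamma-3\delta)w+(\gamma-J\epsilon_1)z\ge\frac\gamma2(1-b)\ge\frac\gamma4,
\]
and again $w\to0$.

For $t\ge t_2$ we have $\dot b\le-b/2+J\epsilon_1+2w$, so $\limsup b\le2J\epsilon_1$. Hence $z\ge1-3J\epsilon_1$ at some time $T_0\ge t_2$. At that time, \eqref{eq:bal} gives $z_\rho^+\ge1/J-4\epsilon_1$ for all $\rho$. Thus $\norm{x(T_0)-x^*}\le8J\epsilon_1$. \qed

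\subsection{Absorption}
By Lemma \ref{lem:approach} and Fact \ref{fact:mf}, we have $\norm{X^N(T_0)/N-x^*}\le16J\epsilon_1$ with probability at least $1-Ce^{-cN}$. Start the chain from such a configuration. Call an individual a \emph{stray} if it does not hold a right symbol, and let $n_*$ be the number of strays. Define
\[
\Phi=\#\{\text{blanks}\}+3\,\#\{\text{holders of wrong symbols}\}+\tfrac4\gamma\,\#\{\text{workers}\}.
\]
Initially $n_*\le8J\epsilon_1N$, so $\Phi\le\epsilon_0N/(64J)$.

Let $\Omega$ be the set of configurations with $\norm{X^N/N-x^*}\le\epsilon_0$. In $\Omega$, each right symbol has frequency at least $1/(2J)$. Holders of right symbols do not affect one another. The encounters of one stray with such holders, as observer or as observed peer, contribute to the drift of $\Phi$ as follows:
\begin{itemize}
\item A blank copies a right symbol at rate at least $\frac12$. It contributes at most $-\frac12$.
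\item A wrong symbol observes the right symbol of its caste at rate at least $1/(2J)$, which changes $\Phi$ by $-2$. It is observed by that symbol at the same rate, which changes $\Phi$ by $+1$. It contributes at most $-1/(2J)$.
\item A worker copies a right symbol at rate at least $\gamma/2$, and erases one at rate at most $1$. It contributes at most $-2+1=-1$.
\end{itemize}
Encounters among strays have total rate at most $\epsilon_0n_*$, and every jump changes $\Phi$ by at most $4/\gamma$. So in $\Omega$ the drift of $\Phi$ is at most
\begin{equation}\label{eq:drift}
-\frac{n_*}{2J}+\frac{4\epsilon_0n_*}\gamma\le-\frac{n_*}{4J}\le-\frac{\gamma}{16J}\Phi .
\end{equation}
The total jump rate is at most $2n_*$. Hence each jump from $\Omega$ lowers $\Phi$ by at least $1/(8J)$ in conditional expectation.

A jump moves $X^N/N$ by $2/N$, so the chain stays in $\Omega$ for its first $\lfloor\epsilon_0N/4\rfloor$ jumps. The expected decreases over that many jumps add up to at least $\epsilon_0N/(32J)-1$, about twice the bound on the initial $\Phi$. By Azuma's inequality, $\Phi$ reaches $0$ within these jumps, and hence inside $\Omega$, except with probability $Ce^{-cN}$.

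Finally, by \eqref{eq:drift} and Markov's inequality, the probability that after a further time $t$ the chain has stayed in $\Omega$ and still has $\Phi\ge1$ is at most $Ne^{-\gamma t/(16J)}$. Since $\epsilon_0\le\epsilon$, Proposition \ref{prop:core} follows. \qed

\section{Upper Bounds for Learnability}\label{app:upper}
Let $q\ge r$ be a prime. For $\rho\in[r]$, define $\ell_\rho:\Fq^2\to\Fq$ by $\ell_\rho(i_1,i_2)=i_1+\rho i_2$. The values of any two of these maps determine their argument.

\subsection{The upper bound in Theorem \ref{thm:fast}}
Let $q$ be the least prime with $q^6\ge K$. By the prime number theorem, $q=(1+o(1))K^{1/6}$. Identify $[n]$ with $\Fq^2$, take $J=r$, and let $\mathsf a_\rho=\mathsf b_\rho=\mathsf c_\rho=\ell_\rho$. Then $n_s=rq^3$ and $n_t=r(q^2+q)$. Two symbols of different castes belong to at most one common arm.

Apply Proposition \ref{prop:core} with $\epsilon<1-1/r-\eta$, and add one instruction: a symbol that observes a symbol of another caste pulls their common arm, if there is one, and stays. The number of states is
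\[
m=rq^3+O(rq^2)=(1+o(1))\,r\sqrt K .
\]
Each state has at most $q^4$ reserved arms and $m=O(q^4)$, so Remark \ref{rmk:compile} applies for large $K$. In the absorbing configuration of Proposition \ref{prop:core}, only the best arm and the null arm are pulled, and every activity is at least $1-1/r-\epsilon>\eta$. Letting $t\to\infty$, and taking $t$ to be a large multiple of $\log N$, gives the two properties of a fast rule. \qed

\subsection{The upper bound in Theorem \ref{thm:slow}}
By Wilson's theorem \cite{Wi75}, for infinitely many $n_0$ there is a family $\mathcal B$ of $r$-subsets of $[n_0]$, called blocks, that contains each pair exactly once. Fix such a family, so that $|\mathcal B|=\frac{n_0(n_0-1)}{r(r-1)}$. Write $\beta_\rho$ for the $\rho$-th smallest element of a block $\beta$.

Let $q$ be the least prime with $|\mathcal B|q^6\ge K$. Label the arms by triples $(i,j,(l,\beta))$ with $i,j,l\in\Fq^2$ and $\beta\in\mathcal B$. These labels embed in $[n]^3$ with $n=|\mathcal B|q^2$. The $\rho$-th \emph{point} of such an arm is
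\[
\big(\beta_\rho,\ \ell_\rho(i),\ \ell_\rho(j),\ \ell_\rho(l)\big)\in[n_0]\times\Fq^3 .
\]
Two distinct points of an arm determine $\beta$, then their two indices $\rho$, and then $i,j,l$. So two distinct points belong to at most one common arm.

Use $2r$ castes, arranged in $r$ pairs of partners. In the $\rho$-th pair, one caste stores $(\ell_\rho(i),\ell_\rho(j))$ and the other stores $(\beta_\rho,\ell_\rho(l))$. Proposition \ref{prop:core} then needs $O(q^2)$ states, for fixed $r$ and $n_0$. Add all points as memory states, with the following instructions:
\begin{itemize}
\item A symbol that observes a symbol of its partner caste becomes the point they spell, with probability $N^{-2}$.
\item A symbol that observes a point copies it with probability $N^{-2}$.
\item A point never changes. When it observes a different point, it pulls their common arm if there is one. Otherwise it stays idle.
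\end{itemize}
Blanks and workers ignore points. Each state has $O(q^4)$ reserved arms, so Remark \ref{rmk:compile} applies.

The probability that a point appears by time $C\log N$ is $O(N^{-1}\log N)$. So, for a large $C$ and with probability tending to $1$, at that time everyone holds a right symbol, with frequencies within $\epsilon$ of $1/(2r)$. From then on only the new instructions change states. In time units of $N^2$, the chain is of the kind covered by Fact \ref{fact:mf}.

Start its mean-field equation from the exactly uniform distribution. By symmetry, all $2r$ right symbols have the same mass $\mu(t)$, and $\dot\mu\le-\mu^2$. So the mass of each of the $r$ points of the best arm tends to $1/r$, and exceeds $\eta/(r-1)$ at some fixed time. By continuous dependence on the initial value and Fact \ref{fact:mf}, the same holds for the finite group with probability tending to $1$, if $\epsilon=\epsilon(\eta)$ is small enough. Afterwards, every remaining symbol almost surely becomes one of these $r$ points. Then only the best arm is pulled, and every activity exceeds $\eta$.

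The number of states is
\[
n_0q^3+O(q^2)=(1+o(1))\sqrt{r(r-1)K\,n_0/(n_0-1)} .
\]
Since $n_0$ can be arbitrarily large, the bound follows. \qed

\section{Lower Bounds for Learnability}\label{app:lower}
Let $p^k$ be the instance in which arm $k$ has mean $2/3$ and all other arms have mean $1/3$. Say that arm $k$ \emph{owns} the pair of states $\{u,v\}$ if $\pi(\cdot\mid u,v)$ and $\pi(\cdot\mid v,u)$ are both supported on $\{0,k\}$, and at least one of them gives $k$ positive probability. We allow $u=v$, and then call the pair a loop. A pair has at most one owner. So the set $\mathcal K$ of arms that own no loop has size at least $K-m$.

\subsection{The lower bound in Theorem \ref{thm:slow}}
Fix $N$ so large that $\prob{E^N_\eta}>0$ on each $p^k$, and consider the rule for this $N$. Let $k\in\mathcal K$. On $p^k$, the chain almost surely enters a closed communicating class. Every pull that is possible in that class then occurs infinitely often. So there is a class in which only $k$ and $0$ can be pulled and the long-run fraction of ticks that pull $k$ exceeds $\eta$. By the ergodic theorem, some configuration in this class has frequencies $x$ with
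\[
\sum_{u,v}x_ux_v\,\pi(k\mid u,v)>\eta\ge1-\frac1{r-1}.
\]
Every pair that contributes to the sum is owned by $k$, and none is a loop. The Motzkin--Straus theorem \cite{MS65} states that, in a graph with no clique of size $r$, the sum of $x_ux_v$ over ordered adjacent pairs is at most $1-1/(r-1)$ for every probability vector $x$. So $k$ owns all pairs in some set of $r$ states. Therefore $(K-m)\binom r2\le\binom m2$. \qed

\subsection{The lower bound in Theorem \ref{thm:fast}}
Fix a fast rule. Let $\calR$ be the smallest set of states that contains $0$ and contains $u'$ whenever $P(u'\mid u,v)>0$ for some $u,v\in\calR$. Only states in $\calR$ ever occur. Both $\calR$ and the family of silent sets are the same for all $p^k$.

\begin{lemma}\label{lem:max}
For each $k$ there is an absorbing configuration whose support $S_k$ is a maximal silent subset of $\calR$, in which only $k$ and $0$ are pulled, and in which every individual pulls $k$ with probability above $\eta$ at each tick.
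\end{lemma}
\begin{proof}
Work on $p^k$. Induction over the definition of $\calR$ shows that the solution of \eqref{eq:mf} has $x_u(t)>0$ for all $u\in\calR$ and $t>0$. By Fact \ref{fact:mf} and the definition of a fast rule, there are $c_0,C>0$ such that, for each large $N$, some silent $S\subseteq\calR$ gives the following event $\mathcal G$ probability at least $2^{-m-1}$: throughout $[\frac12,2]$ each state of $\calR$ is held by at least $c_0N$ individuals, and by time $C\log N$ the group is absorbed with support $S$.

Extend $S$ to a maximal silent set $S'\subseteq\calR$, and let $d=|S'|$. Consider a group of $N$ \emph{regular} and $d$ \emph{extra} individuals, and let $T=2C\log N$. The ticks at which regular individuals observe extra ones form a Poisson process of rate at most $d$, independent of all other ticks. With probability at least $e^{-dT}$ there is no such tick before $T$. Given this, up to time $T$ the regular individuals evolve as a group of size $N$ run at speed $N/(N+d)\ge\frac12$. Condition also on their trajectory, and suppose that it satisfies $\mathcal G$. Then each state of $\calR$ is held by at least $c_0N$ regular individuals throughout $[1,2]$.

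Assign the states of $S'$ to the extra individuals, one each. Every state of $\calR$ can be reached from $0$ in fewer than $m$ moves, each of which has positive probability on observing a suitable state of $\calR$. So there is a constant $c_1>0$ such that each extra individual, independently and with probability at least $c_1e^{-T}$, does the following. It reaches its assigned state during $[1,2]$ by observing only regular individuals, and it has no other tick before $T$.

On all these events, the configuration at time $T$ has support $S'$ and is absorbing. Their joint probability is at least
\[
2^{-m-1}c_1^de^{-2dT}\ge N^{-O(1)} .
\]
For large $N$ this exceeds the probability that $E_\eta^{N+d}$ fails. From an absorbing configuration, $E_\eta^{N+d}$ has probability $0$ or $1$, by the law of large numbers. So it has probability $1$ from some absorbing configuration with support $S'$. That configuration has the stated properties.
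\end{proof}

Let $k\in\mathcal K$, and let $x$ be the frequency vector given by Lemma \ref{lem:max}. Consider the graph on $S_k$ whose edges are the pairs owned by $k$. The neighbors of each vertex have $x$-mass above $1-1/(r-1)$. So any $r-1$ or fewer vertices have a common neighbor, and every vertex lies in a clique of size $r$. In particular, $|S_k|\ge r$ and all degrees are at least $r-1$.

We may assume that $\mathcal K$ is nonempty. Let $\mathcal S=\bigcup_{k\in\mathcal K}S_k$ and $m_0=|\mathcal S|\le m$. Join two distinct states of $\mathcal S$ if they form a silent set. Let $d_v$ be the degree of $v$ in this graph, and let $c_v$ be the number of $k\in\mathcal K$ with $v\in S_k$. Different arms own different pairs, so $d_v\ge(r-1)c_v$.

For each $k\in\mathcal K$, every $u\in\mathcal S$ fails to be joined to some $v\in S_k$. If $u\in S_k$, take $v=u$. Otherwise this follows from the maximality of $S_k$, because $\{u\}$ is silent. Hence $\sum_{v\in S_k}(m_0-d_v)\ge m_0$. Sum this over $k$, and put $Z=\sum_vc_v=\sum_{k\in\mathcal K}|S_k|$. By Cauchy--Schwarz,
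\[
|\mathcal K|\le\frac1{m_0}\sum_vc_v\big(m_0-(r-1)c_v\big)\le Z-\frac{(r-1)Z^2}{m_0^2}.
\]
If $Z\le m_0^2/r$, then $|\mathcal K|\le Z/r\le m_0^2/r^2$. For $Z\ge m_0^2/r$ the right-hand side above is nonincreasing in $Z$, because $r\le2(r-1)$, and at $Z=m_0^2/r$ it equals $m_0^2/r^2$. In both cases $K-m\le|\mathcal K|\le m^2/r^2$. \qed

\end{document}
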